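# A polynomial example of only 2-step Q-superlinear convergence for the reduced Hessian method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan showed that the reduced Hessian method need not converge Q-superlinearly, even when it uses the exact reduced Hessian at the solution. We derive this from two polynomial identities, for a problem in the plane whose constraint is a parabola. Given a norm and a number $r>0$, a parameter of the problem can be chosen so that, from suitable starting points, every other iteration multiplies the error by exactly $r$.

*Key words:* Constrained Optimization, Reduced Hessian, 2-step Convergence, Counterexample.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ have continuous second derivatives, and let $x^*$ be a local solution of

$$\text{minimize } f(x)\quad\text{subject to } c(x)=0. \tag{1.1}$$

Write $g=\nabla f$ and $A=\nabla c^{\mathrm T}$. We call $x^*$ *regular* if the following two conditions hold. First, near $x^*$ the matrix $A(x)$ has rank $m$ and factors as $Y(x)R(x)$, where $[Y(x),Z(x)]$ is orthogonal, $R(x)$ is upper triangular, and $Y,Z,R$ are continuously differentiable. Second, with $\lambda^*$ defined by $g(x^*)=A(x^*)\lambda^*$, the reduced Hessian

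$$B^*=Z^{\mathrm T}(x^*)W^*Z(x^*),\qquad\text{where } W^*=\nabla^2f(x^*)-\sum_{i=1}^m\lambda_i^*\nabla^2c_i(x^*), \tag{1.2}$$

is positive definite.

Given approximations $B_k$ to $B^*$, the reduced Hessian method takes $x_{k+1}=x_k+p_k$, where

$$B_kZ^{\mathrm T}(x_k)p_k=-Z^{\mathrm T}(x_k)g(x_k),\qquad A^{\mathrm T}(x_k)p_k=-c(x_k). \tag{1.3}$$

By results of Powell [3] and of Nocedal and Overton [2], if $x_k$ tends to a regular solution and $B_k\to B^*$, then the convergence is 2-step Q-superlinear:

$$\|x_{k+2}-x^*\|=o(\|x_k-x^*\|). \tag{1.4}$$

Yuan [5] proved that (1.4) cannot be improved to a 1-step rate. In his example $n=2$, $m=1$, $B_k\equiv B^*$ and $\|x_{2k+1}-x^*\|_\infty=\|x_{2k}-x^*\|_\infty$ for all $k$. He also suggested that a modified example could make alternate errors increase, for any choice of norm. Byrd [1] showed the failure of the 1-step rate when $B_k$ is the reduced Hessian at the current iterate.

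This note gives a short proof of the following statement. The case $r=1$ with the maximum norm is Yuan's result, and the case $r>1$ gives the increase in any prescribed norm.

**Theorem.** *Let $\|\cdot\|$ be a norm on $\mathbb R^2$ and let $r>0$. There are polynomials $f,c:\mathbb R^2\to\mathbb R$ for which $x^*=0$ is a regular solution of (1.1), and starting points arbitrarily close to $x^*$, such that the method (1.3) with $B_k\equiv B^*$ is well defined, converges to $x^*$, satisfies (1.4), and gives*

$$\|x_{2k+1}-x^*\|=r\,\|x_{2k}-x^*\|>0\qquad\text{for all }k\ge0. \tag{1.5}$$

*In particular, the convergence is not Q-superlinear.*

Section 2 contains the whole proof. Section 3 compares it with the earlier examples and records some variants.

## 2. The example

Write $x=(y,z)^{\mathrm T}$ and put $\alpha=r\,\|(1,0)^{\mathrm T}\|/\|(0,1)^{\mathrm T}\|$, so that $\alpha=1$ in Yuan's case. Let

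$$f(x)=\tfrac12y^2-\alpha yz+\tfrac12z^2-\tfrac23\alpha z^3+\tfrac12z^4,\qquad c(x)=y+z^2. \tag{2.1}$$

Then

$$g=\begin{bmatrix}y-\alpha z\\ z-\alpha y+2z(z^2-\alpha z)\end{bmatrix},\qquad A=\begin{bmatrix}1\\2z\end{bmatrix},$$

and the factors $R=\|A\|_2$, $Y=A/R$ and $Z=(-2z,1)^{\mathrm T}/R$ are smooth on the whole plane. At the origin $c=0$ and $g=0$, so $\lambda^*=0$ and $B^*=f_{zz}(0)=1$. Thus the second order sufficiency condition holds, and the origin is a regular solution.

With $B_k\equiv1$, the system (1.3) reads

$$Z^{\mathrm T}(g+p)=0,\qquad c+A^{\mathrm T}p=0. \tag{2.2}$$

It has exactly one solution, because $Z$ and $A$ are nonzero and orthogonal. The vector $p=(z^2-y,\ \alpha y-z)^{\mathrm T}$ satisfies the identities

$$g+p=(z^2-\alpha z)\,A,\qquad c+A^{\mathrm T}p=2\alpha yz, \tag{2.3}$$

so it is that solution whenever $yz=0$. Hence, on the coordinate axes, an iteration is the map

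$$(y,z)\mapsto(z^2,\alpha y).$$

This map sends each axis into the other. From $x_0=(t_0,0)^{\mathrm T}$ we therefore obtain

$$x_{2k}=(t_k,0)^{\mathrm T},\qquad x_{2k+1}=(0,\alpha t_k)^{\mathrm T},\qquad t_{k+1}=\alpha^2t_k^2. \tag{2.4}$$

Take any $t_0$ with $0<t_0<\alpha^{-2}$. Then $t_{k+1}/t_k=\alpha^2t_k=(\alpha^2t_0)^{2^k}\to0$, which gives $x_k\to0$ and (1.4). Equation (1.5) follows from (2.4) and the choice of $\alpha$. The theorem is proved. $\square$

## 3. Remarks

For $\alpha=1$ the formula for $p$ is Yuan's [5, (2.4)], as is the plan of choosing the step first and then fitting $c$ and $f$ to it. He imposes the step on the curves $y=z$ and $y=z^2$. This takes a rational change of coordinates and the solution of two pairs of differential equations, and it leads to rational functions $c$ and $f$.

The simplification here is to impose the step on the coordinate axes. There the parabola $c=y+z^2$ already satisfies the second equation of (2.2). The quadratic part of $f$ alone gives $g+p=(z^2-\alpha z,0)^{\mathrm T}$, and adding to $f$ a primitive of $2z(z^2-\alpha z)$ makes this vector parallel to $A$. For $\alpha=1$ the errors in the maximum norm are $t_0,t_0,t_0^2,t_0^2,t_0^4,t_0^4,\dots$, exactly as in [5].

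The other close predecessor is Byrd's example [1], which is already much shorter than Yuan's. We describe it from memory, and no proof here depends on the description. After a translation, its constraint is $y/(1-y)=0$ and its objective is a cubic with an adjustable cross term, as in (2.1). Its iteration map is rational, and its iterates alternate between an axis and a parabola. It is designed for a different choice of $B_k$, although reversing the sign of its cubic term would adapt it to $B_k\equiv B^*$.

By comparison, (2.1) has a quartic term, but it has no pole and the verification of the step involves no division. Both kinds of step are covered by (2.3) at once. Moreover, since the iterates lie on two lines, the ratio (1.5) is exact in every norm.

The same device handles Byrd's and Yuan's choices of $B_k$ together, with only quadratic functions, if one allows a third variable. Let $x=(u,v,z)^{\mathrm T}$ and

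$$f(x)=\tfrac12(z-u)^2,\qquad c(x)=(u+v^2,\ v+u^2)^{\mathrm T}. \tag{3.1}$$

Where $4uv\ne1$, the matrix $A$ has rank 2 and we may take $Z=(0,0,1)^{\mathrm T}$. The reduced Hessian of the Lagrangian equals 1 at every such point, whatever multiplier estimate is used, and the origin is a regular solution. With $B_k=1$, the next iterate $(u_+,v_+,z_+)$ is determined by

$$u_++2vv_+=v^2,\qquad 2uu_++v_+=u^2,\qquad z_+=u.$$

If $uv=0$, it is $(v^2,u^2,u)$. Thus $(t,0,0)\mapsto(0,t^2,t)\mapsto(t^4,0,0)$. For $0<t<1$ the iterates tend to the origin, and $\|x_{2k+1}\|_\infty=\|x_{2k}\|_\infty$ for all $k$.

The sequence (2.4) also occurs in all dimensions $1\le m<n$. Add $m-1$ variables $v_i$ with constraints $v_i=0$, and $n-m-1$ variables $w_j$ with terms $\frac12w_j^2$ in the objective. With $Z$ extended by the coordinate vectors of the $w_j$ and $B_k\equiv B^*=I$, the system (1.3) decouples, and the new variables stay at zero if they start there.

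Any multiplier $\mu\in\mathbb R^m$ can be obtained too, by an observation from [5, Lemma 3.1]. Replacing $f$ by $f+\mu^{\mathrm T}c$ changes $\lambda^*$ from $0$ to $\mu$ and leaves $W^*$ and $Z^{\mathrm T}g$ unaltered, so the iterates are the same.

In the theorem, the problem is chosen after the norm. The next result shows that this order is necessary: when $B_k\to B^*$, no convergent run has infinitely many increases of the error in every norm. Its proof combines the linearization in [5, Section 3] with the standard device of a weighted norm.

**Proposition 3.1.** *Let the iterates of (1.3) converge to a regular solution $x^*$, and let $B_k\to B^*$. Then there is a norm in which $\|x_{k+1}-x^*\|\le\frac12\|x_k-x^*\|$ for all sufficiently large $k$.*

**Proof.** Put $e_k=x_k-x^*$, and let $A,Y,Z$ without arguments denote values at $x^*$. Since $Z^{\mathrm T}(x_k)A(x_k)=0$, Taylor expansion gives

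$$Z^{\mathrm T}(x_k)g(x_k)=Z^{\mathrm T}(x_k)[g(x_k)-A(x_k)\lambda^*]=Z^{\mathrm T}W^*e_k+o(\|e_k\|_2).$$

Also $c(x_k)=A^{\mathrm T}e_k+o(\|e_k\|_2)$. The matrix of the system (1.3) has a nonsingular limit, so $p_k=O(\|e_k\|_2)$. Substituting in (1.3), and using $e_{k+1}=e_k+p_k$ and $YY^{\mathrm T}+ZZ^{\mathrm T}=I$, we find

$$Y^{\mathrm T}e_{k+1}=o(\|e_k\|_2),\qquad Z^{\mathrm T}e_{k+1}=-MY^{\mathrm T}e_k+o(\|e_k\|_2),$$

where $M=(B^*)^{-1}Z^{\mathrm T}W^*Y$. Choose $\varepsilon>0$ with $\varepsilon\|M\|_2\le\frac14$, and define $\|e\|=\|Y^{\mathrm T}e\|_2+\varepsilon\|Z^{\mathrm T}e\|_2$. Then $\|e_{k+1}\|\le(\frac14+o(1))\|e_k\|$, which proves the claim. $\square$

Finally, Wu, Wang and Hu [4] have recently given a polynomial example in which the primal error increases infinitely often for a different algorithm, stabilized sequential quadratic programming. Their constraint is linear, and the increase comes from the coupling with the multiplier estimates, which does not occur in (1.3) when $B_k\equiv B^*$.
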